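# How Close Can a Cost of Force and Yank Come to Fitts' Law?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hagler models a rapid, targeted hand movement as the rest-to-rest motion of a frictionless point mass, with a quadratic cost of force and yank and a generalized energy $\Psi$ set by the target width $W$. The outcome is a cube-root approximation to Fitts' logarithmic law. We ask how much can be gained by changing the cost, taking the movement to minimize the cost plus $\Psi$ times its duration. For every sum of even convex functions of force and of yank, the latter superlinear, the duration at fixed $\Psi$ grows at least as the cube root and at most as the square root of the distance $D$. Both exponents are sharp. No such model follows Fitts' law exactly over three bits of difficulty at fixed $W\le D$. We then allow any continuous, nonnegative, left/right symmetric cost of force and yank that vanishes at rest, with $\Psi$ proportional to a positive power of $W$. No such model follows Fitts' law with uniformly bounded error: a deviation of order $\log\log(D/W)$ is unavoidable. A Weber-type cost, obtained by completing the square in Hagler's cost, attains this bound with the exact coefficient and keeps the cube-root law as $D/W\to0$.

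## 1 Introduction

Fitts' law states that the time needed to reach a target is logarithmic in the ratio of its distance $D$ to its width $W$. [1, 2] Hagler [3] approaches the law through a cost built from the muscle force and its time-derivative, the yank. The subject selects the conserved Hamiltonian, or generalized energy, $\Psi$. A model of the speed/accuracy trade-off makes $\Psi$ proportional to $W^2$, and rapid movements then take a time proportional to $(D/W)^{1/3}$. The principles behind the model are that forces be continuous and that the cost describe how the movement is perceived. They admit many costs besides the quadratic one, so one may hope that better psychophysical functions would turn the cube root into a logarithm.

Duration laws are known for a number of particular costs. Hoff [4] obtained a cube root by adding a linear cost of time to the minimum-jerk cost. [5] Hagler [6] examined other quadratic costs and other orders of control. A square root arises from optimized submovements [7] and from bounded acceleration. [8] Berret and Jean [9, 10] fix an effort cost and use its Hamiltonian to infer a cost of time from observed durations. Wong et al. [11] give metabolic evidence for a cost of force rate. Accounts of Fitts' law based on noise or feedback (e.g., [12, 13]) lie outside the class studied here. We know of no earlier bounds on the duration law that hold across all convex costs, or all costs, of force and yank.

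We prove bounds at three levels of generality. For additive convex costs, the exponent relating duration to distance lies between $1/3$ and $1/2$ at every distance, so the exponent in [3] is already the smallest possible. For any cost that does not decrease as the force grows, the cube-root bound survives up to a factor of three. A logarithm therefore requires that a larger force sometimes make the same yank cheaper. Such masking can produce logarithmic growth, but for left/right symmetric costs and $\Psi$ a power of $W$ it always leaves an unbounded deviation from Fitts' law. We find the smallest possible size of that deviation.

We begin with Fitts' law (Sec. 2) and the class of models (Sec. 3). We then bound the duration at fixed generalized energy (Sec. 4). Finally, we compare the models with Fitts' law, give the general lower bound, and construct a cost that attains it (Sec. 5). The longer proofs are in the appendices.

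## 2 Fitts' Law

As in [3], the total time is the sum of a constant planning time $\tau_P$ and a motor time, which we call $T$. With $r=D/W$, Fitts' law reads:

$$\tau_P+T=a+b\log_2(r+1). \tag{1}$$

We assume $b>0$ and write $\beta=b/\ln 2$. Our bounds hold for every value of $\tau_P$ and $a$.

## 3 Optimal Control Model

### 3.1 Terminology & Notation

The hand is a point mass moving without friction along a line, and we choose units in which its mass is one. A *movement* of duration $T$ and distance $D>0$ is an absolutely continuous force $F$ on $[-T/2,T/2]$ satisfying:

$$F(\pm T/2)=0,\qquad \int F\,dt=0,\qquad -\int tF\,dt=D. \tag{2}$$

These conditions say that the hand travels a distance $D$, with zero velocity and acceleration at both ends. We write $x_+=\max(x,0)$, and $|\Sigma|$ for the measure of a set of times. The positive and negative parts of $F$ have the same impulse $I$. Since the speed never exceeds $I$, we have:

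$$D\le IT,\qquad I=\int F_+\,dt. \tag{3}$$

### 3.2 Cost Functional

We consider costs of the form:

$$J=\int_{-T/2}^{T/2}L(F,\dot F)\,dt. \tag{4}$$

Throughout, $L$ is continuous and nonnegative, and $L(0,0)=0$. The model in [3] has $L=\alpha\dot F^2+\varepsilon F^2$. We let $V(D,T)$ be the infimum of $J$ over movements of distance $D$ and duration $T$.

### 3.3 Generalized Energy

The Hamiltonian of an optimal trajectory is $H=-\partial V/\partial T$ (see Appendix 1 for smooth convex costs). Prescribing $H=\Psi>0$, as in [3], therefore makes $V+\Psi T$ stationary in $T$. We define:

$$S(D,\Psi)=\inf_{T>0}\bigl(V(D,T)+\Psi T\bigr). \tag{5}$$

A movement is *selected* if its value of $J+\Psi T$ equals $S(D,\Psi)$.

For smooth convex costs, including the one in [3], Appendix 2 shows that $V$ is strictly convex in $T$, so selection is equivalent to $H=\Psi$. For other costs there may be several stationary durations, and we adopt minimization as the definition. The same definition describes models with a linear cost of time. [4]

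## 4 Rapid Hand Movements

In this section we hold $\Psi$ fixed and vary $D$. The results thus apply to any speed/accuracy trade-off in which $\Psi$ depends on the target width alone.

### 4.1 Convex Psychophysical Functions

We first replace the two squares in the cost of [3] by general functions:

$$L=\varphi(\dot F)+\chi(F). \tag{6}$$

**Theorem 1.** *Let $\varphi,\chi:\mathbb R\to[0,\infty)$ be even and convex, with $\varphi(0)=\chi(0)=0$ and $\varphi(u)/u\to\infty$ as $u\to\infty$. For all $D,\Psi>0$ a selected movement exists, and its duration $T(D,\Psi)$ is unique. For every $\lambda\ge1$:*

$$\lambda^{1/3}\le\frac{T(\lambda D,\Psi)}{T(D,\Psi)}\le\lambda^{1/2}. \tag{7}$$

*Neither exponent can be improved.*

The growth condition on $\varphi$ is what makes a jump in the force infinitely costly. The theorem covers power laws of Stevens' type [14] with yank exponent above one and force exponent at least one. It also covers their sums, and convex functions with thresholds or kinks.

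The proof is in Appendices 1–3. Its main step concerns the loop that an optimal movement traces in the $(F,\dot F)$ plane: when the duration is shortened at fixed distance, the loop moves outward everywhere. It follows that the force term and the yank term both contribute with the same sign to the change in the marginal cost of distance. The quantity $d\ln D/d\ln T$ is then an average of $2$ and $3$, weighted by these two contributions.

### 4.2 Costs That Increase with the Force

A weaker bound needs neither convexity nor additivity. It applies, for example, to a logarithmic or saturating cost of force.

**Theorem 2.** *Suppose that $L(\theta F,u)\le L(F,u)$ for all $F$, $u$ and $0\le\theta\le1$. Let $T$ and $T'$ be the durations of selected movements with the same $\Psi$ and distances $D$ and $\lambda D$, where $\lambda\ge1$. Then $T'\ge\lambda^{1/3}T/3$.*

*Proof.* We suppress $\Psi$ in $S$. For $0<\theta\le1$, replacing $F(t)$ by $\theta F(t/\theta)$ multiplies the duration by $\theta$, the distance by $\theta^3$, and the cost by at most $\theta$. Hence $S(D)/D^{1/3}$ is nondecreasing.

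Now take a selected movement. Its greatest velocity $v$ is at least $D/T$ and is reached at a time when $F=0$. Inserting there an interval of zero force and length $\tau$ gives:

$$S(D)(1+v\tau/D)^{1/3}\le S(D+v\tau)\le S(D)+\Psi\tau.$$

Letting $\tau\to0$, we find $\Psi\ge S(D)v/(3D)\ge S(D)/(3T)$. Every selected movement therefore satisfies $S/3\le\Psi T\le S$. It follows that:

$$3\Psi T'\ge S(\lambda D)\ge\lambda^{1/3}S(D)\ge\lambda^{1/3}\Psi T.\qquad\blacksquare$$

### 4.3 Discussion

The bounds in (7) contain no parameters. Motor times at two distances and one target width can therefore reject the whole class (6) at once.

The proof also bears on the sigmoidal cost of time that Berret and Jean inferred from self-paced reaching. [9] For the smooth costs of Appendix 1, we show that $H_D>0$ and that $n=-TH_T/(DH_D)$ lies in $(2,3]$. Suppose that observed durations obey $T=T_0+D/v_0$, with $T_0,v_0>0$, and minimize $V+G(T)$ for a differentiable cost of time $G$. Then $G'(T)=H(v_0(T-T_0),T)$, and so:

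$$G''(T)=\frac{DH_D}{T}\left(\frac{T}{T-T_0}-n\right). \tag{8}$$

Over the observed durations, $G$ is convex for $T<3T_0/2$ and concave for $T>2T_0$. For a frictionless point mass, this conclusion is the same whichever of these effort costs is assumed.

## 5 Rapid, Targeted Hand Movements

### 5.1 Fitts' Law for Convex Costs

Fix $W$, and suppose that a model covered by Theorem 1 satisfies (1) exactly on an interval of ratios $r\ge1$. On that interval $D\,\partial T/\partial D=\beta r/(r+1)$, which lies in $[\beta/2,\beta)$. By (7), the same quantity lies between $T/3$ and $T/2$. Thus $\beta\le T<3\beta$, and $T$ varies by less than $2\beta$. The index of difficulty $\log_2(r+1)$ therefore varies by less than $2/\ln2<2.9$ bits.

### 5.2 Empirical Study (MacKenzie, 1995)

The benchmark in [3] is MacKenzie's regression for mouse pointing, [2] which covers about five bits:

$$\tau_P+T=230+166\log_2(r+1)\ \text{msec},\qquad 1\le r\le64. \tag{9}$$

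Fix $W$, and let $T_r$ be the motor time at ratio $r$ in a model covered by Theorem 1. By (7), $T_1\ge T_{16}/4$ and $T_{64}\ge4^{1/3}T_{16}$. Therefore:

$$T_{64}-T_{16}\ge\tfrac43\left(4^{1/3}-1\right)(T_{16}-T_1)\ge0.783\,(T_{16}-T_1). \tag{10}$$

In (9), the increment from $r=16$ to $64$ is less than $321.2$ msec, and that from $r=1$ to $16$ exceeds $512.5$ msec. If the model is always within $\Delta$ of (9), then $321.2+2\Delta\ge0.783\,(512.5-2\Delta)$, which gives:

$$\Delta>22\ \text{msec}. \tag{11}$$

For comparison, subtract the cube-root law $163+278\,r^{1/3}$ msec from (9). The difference rises from $-45.0$ msec at $r=1$ to a single maximum of about $45.5$ msec near $r=14$, and falls to about $-45.3$ msec at $r=64$. The pure yank model of [3], refitted, thus has maximum error below $46$ msec. Free choice of both convex functions can improve on this by a factor of at most $2.1$.

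### 5.3 General Costs

We now drop convexity, additivity and monotonicity. We ask only that leftward and rightward movements cost the same, and that the generalized energy be a power of the width:

$$L(-F,-\dot F)=L(F,\dot F),\qquad \Psi=cW^\gamma,\qquad c,\gamma>0. \tag{12}$$

The model in [3] has $\gamma=2$.

**Theorem 3.** *Assume (12). Suppose that a selected movement exists for all $D,W>0$, and let $T(D,W)$ be the duration of any one of them. Suppose that $T(D,W)\le f(D/W)$ whenever $D/W\ge3$, where $f$ is finite and nondecreasing and $\limsup_{r\to\infty}f(r)/\ln r\le\beta$. Then there are a constant $C$ and pairs $(D,W)$ with arbitrarily large $r=D/W$ such that:*

$$T(D,W)\le\beta(\ln r-\ln\ln r)+C. \tag{13}$$

*In particular, there are no constants $C'$ and $0\le\theta<1$ for which the following holds for all $D,W$ with $r\ge3$:*

$$\bigl|\tau_P+T(D,W)-a-b\log_2(r+1)\bigr|\le\theta\beta\ln\ln r+C'. \tag{14}$$

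The proof is in Appendix 4. The cause of the obstruction is inertia. A subject who keeps pace with Fitts' law can build up force exponentially at little cost, and so can reach a speed of order $We^{T/\beta}$. The hand can keep that speed while the braking force is being built up. It then covers a distance of order $WTe^{T/\beta}$, which exceeds the distance in Fitts' law by a factor of order $T$.

### 5.4 A Weber Model

We now construct a cost that attains (13). In the spirit of Weber's law, let the subject perceive a yank only to the extent that it exceeds a fixed multiple of the current force:

$$L=\alpha\left(|\dot F|-\omega|F|\right)_+^2,\qquad \alpha,\omega>0. \tag{15}$$

Put $\varepsilon=\alpha\omega^2$. Wherever (15) is positive, it equals $\alpha\dot F^2+\varepsilon F^2-2\sqrt{\alpha\varepsilon}\,|F\dot F|$, which is the cost of [3] with the square completed. It has no new parameter and still forbids jumps in the force. We keep the relation between energy and width from Eq. (38) of [3], namely $\Psi=3600\,\alpha W^2/\tau_h^6$, where $\tau_h>0$ is a constant.

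**Theorem 4.** *For this model, selected movements exist and the set of their durations depends only on $r=D/W$. Every selected duration satisfies:*

$$\begin{aligned}T&=(1+o(1))\,\tau_h r^{1/3}&&\text{as }r\to0,\\ T&=(4/\omega)(\ln r-\ln\ln r)+O(1)&&\text{for }r\ge3.\end{aligned} \tag{16}$$

The proof is in Appendix 5. With $\omega=4/\beta$, the model satisfies (14) with $\theta=1$. The threshold $\theta=1$ in Theorem 3 is therefore exact for every slope $b$.

### 5.5 Discussion

Within the class (4), a logarithmic law cannot come from a cost that increases with the force. It can come from masking, and in (15) the asymptotic slope $b=4\ln2/\omega$ is set by the Weber rate alone. A doubly logarithmic term also arises from the Lambert-function law that Sorensen et al. [15] derive for a critically damped oscillator. There it has the opposite sign and belongs to one particular model.

The exponents in Theorem 1 and the coefficient in Theorem 3 are sharp. We do not claim this for the factor of three in Theorem 2 or for the $22$ msec in (11), which refers to a regression curve and not to raw data. Theorem 3 concerns approximation uniformly over all distances and widths. Theorem 4 is asymptotic and does not assert a better fit on $1\le r\le64$. Friction, and costs that depend on position or velocity, are not covered.

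## Appendix 1

Here and in Appendix 2 we assume, in addition to the hypotheses of Theorem 1, that $\varphi$ and $\chi$ are smooth and that $\varphi''>0$. The tools are the classical maximum principle and Wronskian comparison.

**The optimal trajectory.** For given $D$ and $T$, a minimizer exists by Tonelli's theorem and is unique by strict convexity. It is odd, because $F(t)\mapsto-F(-t)$ preserves both (2) and the cost. Put $h=T/2$, and on $[0,h]$ define:

$$z(s)=F(-s),\qquad u=z',\qquad q=\varphi'(u),\qquad k=\varphi''(u).$$

With a multiplier $p$ for the distance, the Euler–Lagrange equation and the constraints are:

$$q'=\chi'(z)-ps,\qquad z(0)=z(h)=0,\qquad 2\int_0^h sz\,ds=D. \tag{17}$$

The integrated form of this equation follows by varying $u$ on sets where it is bounded, and it shows that $z$ is smooth. Conversely, by convexity, any solution of (17) is the minimizer. Multiplying by $z$ and integrating gives:

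$$pD=A+B,\qquad A=2\int_0^h z\chi'(z)\,ds,\qquad B=2\int_0^h uq\,ds. \tag{18}$$

In particular $p>0$.

**The force has one peak.** Since $q$ and $u$ have the same sign, $q''=\chi''(z)u-p$ is negative wherever $q\le0$. So if $q\le0$ and $q'\le0$ at some point, then $q<0$ at all later points. We have $q'(0)=0$ and $\int_0^hu\,ds=0$. It follows that $q(0)>0$, that $q$ has a first zero $s_*\in(0,h)$, and that:

$$u>0\ \text{ on }[0,s_*),\qquad u<0\ \text{ on }(s_*,h]. \tag{19}$$

Thus $z>0$ on $(0,h)$.

**Smooth dependence.** The linearization of (17) uses the operator:

$$\mathcal L\eta=-(k\eta')'+\chi''(z)\eta.$$

Suppose that $\mathcal L\eta=\nu s$ for a constant $\nu$, with $\eta(0)=\eta(h)=0$ and $\int s\eta\,ds=0$. Then $\int(k\eta'^2+\chi''(z)\eta^2)\,ds=0$, so $\eta=0$ and $\nu=0$. The implicit function theorem, applied to the shooting parameters $z'(0)$ and $p$, shows that $z$ and $p$ depend smoothly on $(D,T)$.

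**The generalized energy.** Let $E=uq-\varphi(u)-\chi(z)$. By (17), $E'=-psu$, so the Hamiltonian $H=E+p\,(sz+\int_s^hz)$ is constant and equals $E(h)>0$. For the quadratic cost this is Eq. (30) of [3]. We differentiate $V=2\int_0^h(\varphi(u)+\chi(z))\,ds$, using (17) and $\partial_hz(h)=-u(h)$, and find:

$$V_D=p,\qquad V_T=-H,\qquad\text{and hence}\quad H_D=-p_T. \tag{20}$$

Finally, $hE(h)=\int_0^h(E+sE')\,ds$ and $\int_0^hs^2u\,ds=-D$. These give:

$$TH=B-V+2pD\le3pD. \tag{21}$$

## Appendix 2

We prove (7) for the smooth costs of Appendix 1.

**Step 1: the variation at fixed distance.** The function $-\partial_hz$ vanishes at $0$, equals $u(h)<0$ at $h$, and has zero integral against $s$. It satisfies $\mathcal L(-\partial_hz)=-(\partial_hp)s$. If $\partial_hp\ge0$, the maximum principle would make it nonpositive, which is a contradiction. So $p_T<0$ and $H_D>0$.

We may therefore use $p$ as the parameter at fixed $D$. Write $\delta$ for the derivative with respect to it, and put $w=\delta z$. Then $\delta h<0$ and:

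$$\mathcal Lw=s,\qquad w(0)=0,\qquad w(h)=-u(h)\,\delta h<0,\qquad\int_0^hsw\,ds=0. \tag{22}$$

At interior points where $w\le0$ we have $(kw')'<0$, so $w$ has no nonpositive interior local minimum. Since $w$ is positive somewhere, the set $\{w>0\}$ is an interval $(0,s_0)$. Thus $\int(s_0-s)w\,ds>0$, and so:

$$\int_0^hw\,ds>0. \tag{23}$$

**Step 2: a Wronskian identity.** Differentiating (17) in $s$ gives $\mathcal Lu=p$. For any smooth $\eta$ we define $e_\eta$ and compute its derivative:

$$e_\eta=k(u\eta'-u'\eta),\qquad e_\eta'=p\eta-u\,\mathcal L\eta. \tag{24}$$

Let $y$ solve $\mathcal Ly=0$ with $y(0)=0$ and $y'(0)=1$. Then $y>0$ on $(0,h]$. The function $Y=e_y$ has $Y(0)>0$ and $Y'=py$, so it is positive and increasing. Since $Y=-ku'y$ at $s_*$, the zero of $u$ is simple.

Suppose that $\mathcal L\eta=s$ and $\eta(0)=0$. Then $k(\eta'y-y'\eta)=-\int_0^s\sigma y(\sigma)\,d\sigma$, and hence $e_\eta y-Y\eta=-u\int_0^s\sigma y\,d\sigma$. Using (24) and $py=Y'$, we obtain:

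$$\left(\frac{e_\eta}{Y}\right)'=\frac{u}{Y^2}\left(p\int_0^s\sigma y\,d\sigma-sY\right)=-\frac{u}{Y^2}\int_0^sY\,d\sigma. \tag{25}$$

By (19), $e_\eta/Y$ has its strict minimum at $s_*$.

**Step 3: the loop moves outward.** Put $\theta=w(s_*)/y(s_*)$ and $\eta=w-\theta y$. Both $\eta$ and $e_\eta$ vanish at $s_*$, so (25) gives $e_\eta>0$ elsewhere. The ratio $\eta/u$ is smooth on $[0,h]$ and vanishes at $0$. It is strictly increasing, since its derivative away from $s_*$ is $e_\eta/(ku^2)$. Integration by parts gives:

$$\int_0^hs\eta\,ds=\int_0^h\frac{s\eta}{u}\,z'\,ds=-\int_0^hz\left(\frac{s\eta}{u}\right)'ds<0.$$

Since $\int sw\,ds=0$ and $\int sy\,ds>0$, we must have $\theta>0$. Writing $e=e_w=e_\eta+\theta Y$, we conclude that:

$$e>0\ \text{ on }[0,h],\qquad e'(h)>0. \tag{26}$$

The second inequality holds because $e/Y$ and $Y$ are both positive with positive derivative at $h$. The variation of $q$ at a fixed level of force is $e/u$, so the first inequality is the outward motion described in Sec. 4.1.

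**Step 4: neither term in (18) decreases.** For the yank term, (22) and integration by parts give:

$$\frac{\delta B}{2}=\int_0^h(q+ku)w'\,ds-q(h)w(h)=\int_0^he\,ds>0. \tag{27}$$

For the force term, let $s_-<s_+$ be the two points at which $z=\zeta$, where $0<\zeta<z(s_*)$. We write $\chi'(z)=\int_0^z\chi''$ and change variables on each side of the peak:

$$\frac{\delta A}{2}=\int_0^h\bigl(\chi'(z)+z\chi''(z)\bigr)w\,ds=\int_0^{z(s_*)}\chi''(\zeta)N(\zeta)\,d\zeta,$$

$$N(\zeta)=\int_{s_-}^{s_+}w\,ds+\zeta\left(\frac{w(s_-)}{u(s_-)}-\frac{w(s_+)}{u(s_+)}\right).$$

Integrating $(zw/u)'=w+ze/(ku^2)$ over $[0,s_-]$ and $[s_+,h]$ yields:

$$N(\zeta)=\int_0^hw\,ds+\int_{\{z<\zeta\}}\frac{ze}{ku^2}\,ds. \tag{28}$$

This is positive by (23) and (26). Hence $\delta A\ge0$.

**Step 5: the exponent.** Since $H=E(h)$ and $z(h)=0$, we have $\delta H=u\,(kw'+q'\delta h)$ evaluated at $h$. By (22), this equals $e(h)$. From (24), $e'=pw-su$, and so:

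$$T\,\delta H=2\int_0^h(e+se')\,ds=\delta B+2D.$$

Equation (18) gives $\delta A+\delta B=D$, and (20) gives $\delta H=H_T/p_T=-H_T/H_D$. Therefore:

$$n=-\frac{TH_T}{DH_D}=\frac{2\,\delta A+3\,\delta B}{\delta A+\delta B}\in(2,3]. \tag{29}$$

In particular $H_T<0$, so $V$ is strictly convex in $T$.

From (2), $D=\frac12\int t^2\dot F\,dt$. Jensen's inequality then gives:

$$V(D,T)\ge T\varphi(8D/T^3)\to\infty\quad\text{as }T\to0. \tag{30}$$

So $V+\Psi T$ has a unique minimizer, determined by $H=\Psi$. Along this level curve $d\ln T/d\ln D=1/n$, and integration gives (7).

**Step 6: an estimate for Appendix 3.** By (26), $e'(h)=|u(h)|(p\,\delta h+h)$ is positive, so $0<-\delta T<T/p$. Together with $T\,\delta H\ge2D$ and (21), this gives:

$$-TH_T\ge\frac{2pD}{T}\ge\frac23H. \tag{31}$$

Thus $T^{2/3}H$ is nonincreasing in $T$.

## Appendix 3

We now remove the smoothness assumption and prove sharpness.

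Convolve $\varphi$ and $\chi$ with a smooth, even probability density supported in $[-1/j,1/j]$. Subtract the values at zero, and add $u^2/j$ to the yank function. The resulting costs $L_j$ satisfy the assumptions of Appendix 1 and converge locally uniformly to $L$. By Jensen's inequality, $L_j\ge L-o(1)$ uniformly, so $\liminf V_j\ge V$.

For the reverse inequality it suffices to show that $V$ is the infimum over Lipschitz forces. The conditions (2) prescribe the integrals of $\dot F$ against $1$, $t$ and $t^2$. Given a movement of finite cost, fix a set of positive measure on which $\dot F$ is bounded. Replace $\dot F$ by zero wherever $|\dot F|>M$, and restore the three integrals by adding a quadratic polynomial on the fixed set. As $M\to\infty$, the correction tends uniformly to zero, the forces converge uniformly, and the costs converge by dominated convergence. Hence $V_j\to V$ pointwise.

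It follows that $V$ is convex in $T$, and that $\partial_TV_j\to V_T$ wherever $V_T$ exists. By (31), $-T^{2/3}V_T$ is nonincreasing on those points. So $V_T$ cannot equal $-\Psi<0$ on an interval. Since (30) still holds, $V+\Psi T$ has exactly one minimizer, and Tonelli's theorem provides a movement attaining it. The minimizers of the convex functions $V_j+\Psi T$ converge to this one, so (7) passes to the limit.

For $L=\alpha\dot F^2$ we have $V=720\alpha D^2/T^5$, and the lower bound in (7) is an equality. For $L=\alpha\dot F^2+\varepsilon F^2$ with $\varepsilon>0$, the exact relation in Eq. (33) of [3] shows that $D^2/\Psi$ is asymptotic to a constant multiple of $T^4$ as $T\to\infty$. The ratio in (7) then tends to $\lambda^{1/2}$ as $D\to\infty$. This proves Theorem 1. ∎

## Appendix 4

We prove Theorem 3. Dividing $L$ by $c$, we may take $\Psi=W^\gamma$.

**Step 1: from durations to costs.** As an infimum of affine functions, $S(D,\cdot)$ is concave. Its derivative, wherever it exists, equals the selected duration. Moreover $S(D,\Psi)\to0$ as $\Psi\to0$. Indeed, a small smooth pulse of unit duration, a long interval of zero force, and the opposite pulse cover the distance $D$ at arbitrarily small cost $J$.

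Integrating the derivative, we find for $r\ge3$:

$$S(D,W^\gamma)\le W^\gamma g(r),\qquad g(r)=1+\int_0^1\gamma x^{\gamma-1}f(r/x)\,dx. \tag{32}$$

The hypotheses on $f$ make $g$ finite, with $\limsup g(r)/\ln r\le\beta$. A selected movement has $T\le g(r)$ and $J\le W^\gamma g(r)$.

**Step 2: finding an efficient range of force.** Fix $\ell>\beta$, and put $\Lambda=\exp(2\ell/\beta-1)>1$. Take a selected movement with $W=1$ and $D=r$. Write $g=g(r)$ and $K_0=g^{1/\gamma}$, so that $J\le K_0^\gamma$. By (3), $I\ge r/g$. Replacing $F$ by $-F$ changes neither $J$ nor $I$, so we may assume $|\{F>0\}|\le g/2$.

A *slab above $K$* is a set of times consisting of $\{K<F<K'\}$ and a measurable part of $\{F=K'\}$, where $K<K'\le\infty$. Let $\mu(K)=|\{F>K\}|$. There are slabs above $K$ of every measure in $(0,\mu(K)]$.

We claim that, for large $r$, there are a level $K\ge K_0$ and a slab $\Sigma$ above $K$ with:

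$$|\Sigma|\le\ell+1,\qquad\int_\Sigma F\,dt>\Lambda K. \tag{33}$$

Suppose not. If $K\ge K_0$ and $\mu(K)\ge\ell+1$, take a slab above $K$ of measure $\ell+1$. The part of it on which $F>\Lambda K$ has measure at most one, so $\mu(\Lambda K)\le\mu(K)-\ell$.

Let $j\ge0$ be the first integer with $\mu(\Lambda^jK_0)<\ell+1$. Then $j\le g/(2\ell)$. The whole set $\{F>\Lambda^jK_0\}$ is a slab of measure below $\ell+1$, so it carries impulse at most $\Lambda^{j+1}K_0$. The rest of $\{F>0\}$ carries at most $\Lambda^jK_0\,g/2$. Therefore:

$$r\le gI\le g^{1+1/\gamma}\,(\Lambda+g/2)\,\Lambda^{g/(2\ell)}.$$

Taking logarithms with $\ell$ fixed gives $\ln r\le(1-\beta/(2\ell)+o(1))\ln r$. This is false for large $r$, and the claim follows.

**Step 3: extracting that range.** We delete the times outside $\Sigma$ and close the gaps. To justify this, let $\tilde F=\min(\max(F,K),K')$. This function is absolutely continuous and equals $K$ at both ends. On $\Sigma$ it equals $F$ and has derivative $\dot F$ almost everywhere. Off $\Sigma$ its derivative vanishes almost everywhere.

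The map $\sigma(t)=|\Sigma\cap[-T/2,t]|$ is one-to-one on $\Sigma$ outside a null set, and carries Lebesgue measure on $\Sigma$ to that on $[0,|\Sigma|]$. Define an absolutely continuous $P$ by $P(0)=K$ and $\dot P(\sigma(t))=\dot F(t)$ for almost every $t\in\Sigma$. Then $P(\sigma(t))=\tilde F(t)$.

So $P$ is a positive force that begins and ends at $K$. Its duration is at most $\ell+1$, and its impulse exceeds $\Lambda K$. Since $L\ge0$, its cost is at most $J\le K^\gamma$.

**Step 4: building a faster movement.** Put $g_0=g(3)\ge1$ and $W'=g_0^2K$. A selected movement of distance $3W'$ and width $W'$ has duration at most $g_0$ and cost at most $g_0W'^\gamma$. By (3), its greatest force is at least $3W'/g_0^2>K$.

From this movement take a maximal interval of positive force on which the level $K$ is reached. Insert $P$ at a time when the force equals $K$, and append zero force until the duration is $\ell'=\ell+1+g_0$. The result is a nonnegative pulse that vanishes at both ends. It has impulse $I'>\Lambda K$ and cost at most $(g_0+1)W'^\gamma$.

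Follow the pulse by its negative, which has the same cost by (12). The velocities at corresponding times in the two halves sum to $I'$, so this is a movement of distance $D'=I'\ell'$. Comparing it with a selected movement for $(D',W')$, we find:

$$r'=\frac{D'}{W'}\ge\frac{\ell\Lambda}{g_0^2},\qquad T(D',W')\le\frac{S(D',W'^\gamma)}{W'^\gamma}\le2\ell+4g_0+4. \tag{34}$$

Thus $\ln r'\ge2\ell/\beta+\ln\ell-1-2\ln g_0$. Since $x-\ln x$ is increasing for $x>1$, we obtain $\ln r'-\ln\ln r'\ge2\ell/\beta-O(1)$ as $\ell\to\infty$. With (34), this proves (13).

Finally, suppose that (14) held. Its upper bound on $T$ would supply a suitable $f$. Its lower bound would give $T\ge\beta\ln r-\theta\beta\ln\ln r-O(1)$, contradicting (13). ∎

## Appendix 5

We prove Theorem 4. Let $R=(|\dot F|-\omega|F|)_+$, and let $\|\cdot\|$ be the $L^2$ norm. Then $J=\alpha\|R\|^2$ and:

$$|\dot F|\le R+\omega|F|. \tag{35}$$

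**Existence and scaling.** Along a minimizing sequence for (5), both $T$ and $\|R\|$ are bounded. By (35) and Gronwall's inequality, the forces, extended by zero, are bounded in the Sobolev space $H^1$. Along a subsequence, the durations converge and the forces converge uniformly and weakly in $H^1$. The limit satisfies (2), and its duration is positive because $D>0$. Since $L$ is continuous, nonnegative and convex in $\dot F$, the cost is lower semicontinuous. So the limit is selected.

By homogeneity, $V(D,T)=\alpha D^2U(T)$ for some function $U$. The selected durations are therefore the minimizers of:

$$T+\frac{\tau_h^6}{3600}\,r^2U(T). \tag{36}$$

**Small ratios.** We have $R\le|\dot F|$. By (35) and the Poincaré inequality $\|F\|\le(T/\pi)\|\dot F\|$, we also have $\|R\|\ge(1-\omega T/\pi)\|\dot F\|$. Hence:

$$(1-\omega T/\pi)_+^2\,\frac{720}{T^5}\le U(T)\le\frac{720}{T^5}.$$

The upper bound shows that any minimizer of (36) is $O(r^{1/3})$. The two bounds together then show that $T/r^{1/3}$ converges, as $r\to0$, to the unique minimizer of $x+\tau_h^6/(5x^5)$. That minimizer is $\tau_h$.

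**A lower bound on $U$.** Consider a maximal interval of length $l$ on which $F\ne0$. At distance $s$ from its nearer endpoint, (35) and the Gronwall and Cauchy–Schwarz inequalities give $|F|\le\|R\|e^{\omega s}/\sqrt{2\omega}$. The integral of $|F|$ over the interval is therefore at most $\sqrt2\,\omega^{-3/2}\|R\|(e^{\omega l/2}-1)$.

For one of the two signs of $F$, these intervals have total length at most $T/2$. Since $e^x-1$ is superadditive, $I\le\sqrt2\,\omega^{-3/2}\|R\|e^{\omega T/4}$. By (3), for all $T>0$:

$$U(T)\ge\tfrac12\omega^3\,T^{-2}e^{-\omega T/2}. \tag{37}$$

**An upper bound on $U$.** Let the force rise as $\sinh(\omega s)$ for $0\le s\le T/4$ and fall back to zero symmetrically. Follow this pulse by its negative. On each quarter $R=\omega e^{-\omega s}$, with $s$ measured from the zero of the force, so $\|R\|^2\le2\omega$. The distance is $T(\cosh(\omega T/4)-1)/\omega$. For $\omega T\ge1$ and a constant $C_1$, this gives:

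$$U(T)\le C_1T^{-2}e^{-\omega T/2}. \tag{38}$$

**Large ratios.** Define $T_*$ by $T_*e^{\omega T_*/4}=r$. For large $r$, (38) shows that the minimum of (36) is at most $T_*+C_2$, with $C_2$ independent of $r$. Any minimizer thus has $T\le T_*+C_2$.

If a minimizer is $T=T_*-x$ with $x\ge0$, then (37) gives $C_3e^{\omega x/2}-x\le C_2$ for a constant $C_3>0$. This bounds $x$ independently of $r$. Therefore:

$$T=T_*+O(1)=(4/\omega)(\ln r-\ln\ln r)+O(1).$$

Selected durations are bounded on bounded sets of ratios by (36), so this estimate holds for all $r\ge3$. ∎
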